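\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bY}{\mathbf{Y}}

\begin{document}

\title{Nearly Tight Bounds on the Upload Cost of\\ Capacity-Achieving PIR with Private Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the upload cost of Private Information Retrieval with Private Side Information (PIR-PSI) with $N\ge2$ non-colluding servers and $K$ messages, of which the user knows $M$, where $1\le M\le K-2$. For the download, private side information is known to be as good as deleting $M$ messages. We show that this is false for the upload, measured as the logarithm of the number of possible queries to a server. Over all zero-error schemes that achieve the capacity exactly, linear or not and with any message length, the minimum upload per server is
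\[
\min\{K\log N,\ (K-M)\log(N+1)+\log\log K\}
\]
bits, up to an additive $O(\log(N(K-M)))$. For two servers and $K\ge3M+2$, it is exactly $K-1$ bits, the same as without side information. The upload $(K-M-1)\log N$ of PIR with $K-M$ messages is attained if and only if there is an MDS code of length $K+1$ and size $N^{K-M}$ over an alphabet of size $N$. In contrast, the entropy of the queries can always be brought within $\log\log K+O(\log(N(K-M)))$ bits of that value. Our general scheme uses messages whose length is exponential in $K$.
\end{abstract}

\section{Introduction}
Private Information Retrieval (PIR) allows a user to obtain one of $K$ messages, replicated on $N$ servers, without any server learning which one~\cite{CGKS}. Sun and Jafar determined the best possible download rate, called the capacity~\cite{SJ17}. The number of bits that must be sent to each server to achieve this rate is also known: it is $(K-1)\log N$. Tian, Sun, and Chen proved this for decomposable schemes, which include linear schemes, when the download is measured on average~\cite{TSC}. Sun and Jafar proved it for all schemes when the download is measured by the longest answer~\cite{SJ20}.

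In PIR with Private Side Information (PIR-PSI), introduced by Kadhe \emph{et al.}~\cite{Kadhe}, the user already holds $M$ messages, and their identities must be hidden as well. Chen, Wang, and Jafar showed that the capacity of this problem equals that of PIR with $K-M$ messages~\cite{CWJ}. Their scheme splits each message into $N^K$ sub-packets and compresses the answers with a long MDS code. Krishnan and Harshan gave XOR-based schemes of lower rate~\cite{KH}. Erhili and Heidarzadeh then achieved the capacity for $N\ge M+1$ with only $N-1$ sub-packets, over any field and with no MDS code~\cite{EH}.

A query in the scheme of~\cite{EH} consists of $K$ symbols from an alphabet of size $N$. Only $K-M$ of these symbols matter for decoding. The other $M$ select sub-packets that the user will subtract, and they are sent only to disguise the side information. This suggests a question that, to our knowledge, has not been studied: \emph{must these $M$ symbols be uploaded?} In other words, does private side information act like a deletion of $M$ messages for the upload, as it does for the download? Fixing the side information in the converses of~\cite{TSC,SJ20} gives, within their classes of schemes, only the lower bound $(K-M-1)\log N$. This leaves a gap of about $M\log N$ bits.

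In this work, we reduce the gap to $O(\log(N(K-M)))$ bits for all $N\ge2$ and $1\le M\le K-2$, for zero-error capacity-achieving schemes with unrestricted message length. Up to this term, the user can do no better than the cheaper of two options. One is to upload an $N$-ary symbol for each of the $K$ messages. The other is to upload the equivalent of an $(N+1)$-ary symbol for each of the $K-M$ unknown messages, plus $\log\log K$ bits. We also show that the value $(K-M-1)\log N$ is attained exactly when a certain $N$-ary MDS code exists. Thus MDS codes, which~\cite{EH} removes from the answers, are unavoidable in the queries if the disguise is to cost nothing.

\section{Problem Setup}
Bold symbols denote random variables. We write $[i]=\{1,\dots,i\}$ and $[0:i]=\{0,\dots,i\}$. For a vector $v$, we write $v(i)$ for a component and $v(T)$ for the restriction to an index set $T$. Unless stated otherwise, $\log$ and entropies are to base $2$.

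Each of $N\ge2$ servers stores the messages $\bX=(\bX_1,\dots,\bX_K)$, which are independent and uniform over $\F_q^L$. The user holds $\bX_{\mathbf S}$ for an $M$-subset $\mathbf S\subset[K]$ and demands $\bX_{\mathbf W}$ for some $\mathbf W\notin\mathbf S$. The pair $(\mathbf W,\mathbf S)$ is uniform and independent of $\bX$. The indices outside $\mathbf S\cup\{\mathbf W\}$ are the \emph{interference indices}. Throughout,
\[
M\ge1\qquad\text{and}\qquad D:=K-M\ge2 .
\]
(For $D=1$ no query is needed, since one server can send the sum of all messages.)

The user forms queries $\bQ_1,\dots,\bQ_N$, each from a finite set, using $(\mathbf W,\mathbf S,\bX_{\mathbf S})$ and private randomness. Server $n$ returns $\bA_n=f_{n,\bQ_n}(\bX)$, where the functions $f_{n,Q}$ are arbitrary. As in~\cite{CWJ}, the \emph{privacy condition} is
\begin{equation}\label{eq:PC}
I(\mathbf W,\mathbf S;\bQ_n,\bX)=0\qquad\text{for all }n\in[N].
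\end{equation}
For queries that do not depend on the message contents, this is the condition used in~\cite{EH}. The \emph{recoverability condition} is
\begin{equation}\label{eq:RC}
H(\bX_{\mathbf W}\mid\bA_{[N]},\bQ_{[N]},\bX_{\mathbf S},\mathbf W,\mathbf S)=0 .
\end{equation}
By~\eqref{eq:PC}, the law of $\bQ_n$ given $(\mathbf W,\mathbf S,\bX)=(W,S,x)$ does not depend on $(W,S)$. It does not depend on any $x_i$ either, because some $S$ omits $i$. Thus each server sees one fixed query distribution, whose support we denote by $\mathcal Q_n$.

The \emph{rate} of a scheme is $H(\bX_1)/\sum_nH(\bA_n\mid\bQ_n)$. By~\cite[Theorem~1]{CWJ}, the largest possible rate is
\begin{equation}\label{eq:R}
R:=\frac{1-N^{-1}}{1-N^{-D}} ,
\end{equation}
and we call a scheme of rate exactly $R$ \emph{capacity-achieving}. As in~\cite{TSC,SJ20}, the upload cost for server $n$ is $\log|\mathcal Q_n|$. Our goal is to estimate
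\[
\Phi=\Phi(N,K,M):=\min\ \max_{n\in[N]}|\mathcal Q_n| ,
\]
where the minimum is over all $L$, all $q$, and all capacity-achieving schemes.

\section{Main Results}
The first theorem gives the minimum upload cost $\log\Phi$ up to a logarithmic term.

\begin{theorem}\label{thm:main}
For all $N\ge2$, $M\ge1$, and $D=K-M\ge2$,
\begin{equation}\label{eq:main}
\frac1{4N}\min\bigl\{N^{K-1},\,(N+1)^{D-2}\log(M+2)\bigr\}
\le\Phi\le
\min\bigl\{N^{K-1},\,\lceil4ND(N+1)^{D+1}\ln(K(N+1))\rceil\bigr\}.
\end{equation}
In particular, $\log\Phi$ differs from $\min\{K\log N,\ D\log(N+1)+\log\log K\}$ by at most an absolute constant times $\log(ND)$.
\end{theorem}

The remaining theorems have the same assumptions on $N$, $M$, and $D$. The next two sharpen Theorem~\ref{thm:main} when the side information saves almost nothing, and when it saves as much as possible.

\begin{theorem}\label{thm:small}
(i) If $(N+1)^{D-3}\ge4N^{K-1}$, then
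\[
N^{K-1}\ \ge\ \Phi\ \ge\ \Bigl(1-\frac{(N-1)M}{D}\Bigr)N^{K-1}\ >\ \frac25\,N^{K-1}.
\]
(ii) Let $N=2$. If $K\ge3M+2$, then $\Phi=2^{K-1}$. If $K\le3M-1$, then $\Phi\le2^{K-2}$.
\end{theorem}

An \emph{$N$-ary MDS code} of length $K+1$ and size $N^D$ is a subset of $[N]^{K+1}$ in which every $D$ coordinates take each of the $N^D$ possible values exactly once. It need not be linear.

\begin{theorem}\label{thm:mds}
We have $\Phi\ge N^{D-1}$, with equality if and only if an $N$-ary MDS code of length $K+1$ and size $N^D$ exists. In that case, equality is attained with $L=N-1$ over every finite field.
\end{theorem}

The last theorem concerns variable-length encoding of the queries, for which the relevant cost is entropy.

\begin{theorem}\label{thm:ent}
Every capacity-achieving scheme has $H(\bQ_n)\ge(D-1)\log N$ for all $n$. There is a capacity-achieving scheme with
\[
H(\bQ_n)\le(D-1)\log N+\log\bigl(64N^3D^6\ln(K(N+1))\bigr)\qquad\text{for all }n.
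\]
\end{theorem}

All four theorems rest on an exact reduction to a combinatorial object that we call a query design. Section~\ref{sec:scheme} turns every query design into a linear capacity-achieving scheme. Section~\ref{sec:converse} extracts a query design from every capacity-achieving scheme. The two terms of the minimum in~\eqref{eq:main} come from a dichotomy. A design that uses only $N$ symbols per message must be exactly $D$-wise uniform, which forces a large support. A design with one more symbol need only be approximately uniform, but then each unknown message costs a factor $N+1$.

\begin{remark}
Fix $N$, and let $K\to\infty$ with $M/K\to\kappa$. Theorem~\ref{thm:main} gives
\[
\frac{\log\Phi}{K}\to\min\{\log N,\ (1-\kappa)\log(N+1)\}.
\]
The limit is unaffected by the side information until $\kappa$ reaches $1-\log N/\log(N+1)$, which is about $0.369$ for $N=2$. Below this threshold and for large $K$, Theorem~\ref{thm:small} shows that less than $4/3$ of a bit is saved per server. By Theorem~\ref{thm:ent}, the corresponding limit for the entropy is $(1-\kappa)\log N$, with no threshold. If instead $N$ and $D$ are fixed, then $\log\Phi=\log\log K+O(1)$.
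\end{remark}

\begin{remark}
The queries of~\cite{EH} form a query design over $N$ symbols. In the range of Theorem~\ref{thm:small}(i), their upload is therefore within $\log N+4/3$ bits of the optimum. Designs over $N$ symbols do not suffice in general: by Lemmas~\ref{lem:unp} and~\ref{lem:oa}(b), they need at least $(M+2)N^{D-3}$ queries at some server. For fixed $N$ and $D$, this is at least $\log K-O(1)$ bits.
\end{remark}

\begin{remark}
For $D=2$, the code in Theorem~\ref{thm:mds} is equivalent to $M+1$ mutually orthogonal Latin squares of order $N$. Two such squares of order $N\ge2$ exist if and only if $N\notin\{2,6\}$; see~\cite{HSS} for both facts. Hence, for $K=3$ and $M=1$, the capacity can be achieved with $N$ queries per server for every $N$ except $2$ and $6$. In these two cases it cannot, whatever $L$ and $q$ are.
\end{remark}

\begin{remark}
Our general scheme has $(N-1)N^K$ sub-packets, and its designs over $N+1$ symbols are obtained by a probabilistic argument. We do not determine the minimum upload under a constraint on $L$, apart from what follows from the statements above.
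\end{remark}

\section{A PIR-PSI Scheme for Every Query Design}\label{sec:scheme}
The following definition keeps the properties of the queries in~\cite{TSC,EH} that we need, but allows any alphabet. A small example is worked out in Appendix~\ref{app:example}.

\begin{definition}
A \emph{query design} over a finite alphabet $\Sigma$ is a list of distributions $\mu_1,\dots,\mu_N$ on $\Sigma^K$ with the following property. For every $(W,S)$, there are jointly distributed vectors $\bv_1,\dots,\bv_N$, with $\bv_n$ of law $\mu_n$, such that with probability one:
\begin{itemize}
\item[(D1)] $\bv_1(i)=\dots=\bv_N(i)$ for every interference index $i$;
\item[(D2)] $\bv_1(W),\dots,\bv_N(W)$ are distinct.
\end{itemize}
\end{definition}

Fix a query design and a prime power $q$. Choose $r$ with $q^r\ge\max\{|\Sigma|,\binom KM\}$, let $\F=\F_{q^r}$, and regard $\Sigma$ as a subset of $\F$. Let $V$ be the space of polynomials over $\F$ in $z=(z_1,\dots,z_K)$ of degree less than $N$ in each variable, so that $\dim V=N^K$.

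Take $L=r(N-1)N^K$. We read message $i$ as the coefficients of a polynomial $P_i(z,y)$ over $\F$ that has degree less than $N-1$ in $z_i$, and degree less than $N$ in $y$ and in every other $z_j$. Such a polynomial has exactly $(N-1)N^K$ coefficients.

\medskip
\textbf{Query Generation:}
Given $(W,S)$, the user draws $v_1,\dots,v_N$ from the joint distribution provided by the design, and sends $v_n$ to server $n$.

\medskip
\textbf{Answer Generation:}
On receiving $v$, a server computes
\[
F_v(z):=\sum_{i=1}^K\bigl(z_i-v(i)\bigr)\,P_i\bigl(z,v(i)\bigr)\ \in V .
\]
This polynomial plays the role of the fixed-length answers in~\cite{SJ20}, and its form lets any $N$ distinct symbols decode. The server then compresses it, following the redundancy removal idea of~\cite{CWJ}.

For an $M$-subset $S'\subset[K]$, let $V_{v,S'}\subset V$ be the kernel of the substitution $z_i=v(i)$ for all $i\notin S'$. It has codimension $N^M$. For each $v$, fix in advance a subspace $Z_v\subset V$ of dimension $N^M$ that meets every $V_{v,S'}$ only in $0$. Such a subspace can be built one dimension at a time. Indeed, if $Z$ meets them all trivially and $\dim Z<N^M$, then the subspaces $Z+V_{v,S'}$ are proper. There are at most $|\F|$ of them, so their union has at most $1+|\F|(|V|/|\F|-1)<|V|$ elements, and any vector outside the union can be added to $Z$.

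The answer is the coset $F_v+Z_v$, which consists of $N^K-N^M$ symbols of $\F$.

\begin{lemma}\label{lem:scheme}
For every query design, this scheme satisfies the privacy and recoverability conditions.
\end{lemma}

\begin{proof}
The query to server $n$ has law $\mu_n$ for all $(W,S)$ and all messages, which gives privacy.

The user knows the terms of $F_{v_n}$ with $i\in S$. Subtracting them gives the coset $G_n+Z_{v_n}$, where
\[
G_n:=\sum_{i\notin S}\bigl(z_i-v_n(i)\bigr)P_i\bigl(z,v_n(i)\bigr)\ \in V_{v_n,S}.
\]
Since $V_{v_n,S}\cap Z_{v_n}=\{0\}$, this coset determines $G_n$. Put $a_n=v_n(W)$. By (D1),
\[
G_n=J+(z_W-a_n)P_W(z,a_n)
\]
for a polynomial $J\in V$ that does not depend on $n$. Substituting $z_W=a_n$ in $G_n$ gives the restriction of $J$ to $z_W=a_n$. The $a_n$ are distinct by (D2), and $J$ has degree less than $N$ in $z_W$, so interpolation yields $J$. The user now knows $P_W(z,a_n)$ for every $n$, and interpolation in $y$ yields $P_W$.
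\end{proof}

\textbf{Rate Calculation:}
The user obtains $(N-1)N^K$ symbols of $\F$ by downloading $N(N^K-N^M)$ symbols. The ratio is $R$, so the scheme is capacity-achieving.

\medskip
\textbf{Choice of the Design:}
A distribution on $[N]^m$ is \emph{$t$-wise uniform} if its restriction to any $t$ coordinates is uniform. We also need a relaxation that makes sense for larger alphabets.

\begin{definition}
Let $t\le m$. A random vector $\bv\in\Sigma^m$, or its law, is \emph{$t$-unpredictable} if
\begin{equation}\label{eq:unp}
\Pb\bigl(\bv(T)=b,\ \bv(i)=a\bigr)\le\tfrac1N\,\Pb\bigl(\bv(T)=b\bigr)
\end{equation}
for all $(t-1)$-subsets $T\subset[m]$, all $i\notin T$, and all $b$ and $a$. Every vector is $0$-unpredictable.
\end{definition}

By summing over coordinates, \eqref{eq:unp} also holds for smaller sets $T$. The chain rule then gives
\begin{equation}\label{eq:minent}
\Pb\bigl(\bv(T)=b\bigr)\le N^{-|T|}\qquad\text{whenever }|T|\le t .
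\end{equation}

\begin{lemma}\label{lem:designs}
(a) If $\mu$ is a $D$-unpredictable distribution on $[0:N]^K$, then $(\mu,\dots,\mu)$ is a query design.

(b) Let $(\bv,\mathbf n)\in[N]^K\times[N]$ be $D$-wise uniform as a vector of length $K+1$, and let $\mu_n$ be the law of $\bv$ given $\mathbf n=n$. Then $(\mu_1,\dots,\mu_N)$ is a query design.
\end{lemma}

\begin{proof}
Fix $(W,S)$, and let $T$ be the set of $D-1$ interference indices. It suffices to generate the coordinates in $T\cup\{W\}$ with the correct marginals, since $\bv_n(S)$ can then be drawn from its conditional law under $\mu_n$.

(a) Draw the common value $b$ on $T$ according to $\mu$. Let $p(a)\le1/N$ be the conditional probability of the symbol $a$ at coordinate $W$. The $N+1$ numbers $1-Np(a)$ are nonnegative and sum to $1$. Discard one symbol according to these probabilities, and assign the other $N$ symbols to the servers in a uniformly random order. Each server receives $a$ with probability $Np(a)/N=p(a)$.

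(b) Draw $b$ uniformly from $[N]^T$, which is the correct law under every $\mu_n$. Given $\bv(T)=b$, each of $\mathbf n$ and $\bv(W)$ is uniform. Hence the matrix $p(n,a)=\Pb(\bv(W)=a\mid\mathbf n=n,\ \bv(T)=b)$ is doubly stochastic. By the Birkhoff--von Neumann theorem, there is a random permutation $\boldsymbol\pi$ of $[N]$ with $\Pb(\boldsymbol\pi(n)=a)=p(n,a)$. Set $\bv_n(W)=\boldsymbol\pi(n)$.
\end{proof}

\begin{lemma}\label{lem:sample}
(a) Some $D$-unpredictable distribution on $[0:N]^K$ has support size at most $\lceil4ND(N+1)^{D+1}\ln(K(N+1))\rceil$.

(b) Some $D$-unpredictable distribution on $[0:N]^K$ has entropy at most $(D-1)\log N+\log(64N^3D^6\ln(K(N+1)))$.
\end{lemma}

This lemma is proved in Appendix~\ref{app:proofs}.

\section{Converse Bounds}\label{sec:converse}

\subsection{From Schemes to Query Designs}
As in~\cite{TSC,SJ20}, we examine when the capacity converse of~\cite{SJ17} holds with equality. To cover nonlinear answers of variable length, we do this separately for every value of the messages that are held fixed.

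\begin{lemma}\label{lem:extract}
For every capacity-achieving scheme, there are a finite alphabet $\Sigma$ and maps $\lambda_n:\mathcal Q_n\to\Sigma^K$ such that the laws of $\lambda_1(\bQ_1),\dots,\lambda_N(\bQ_N)$ form a query design.
\end{lemma}

\begin{proof}
In this proof, entropies are to base $q$. For $T\subseteq[K]$ and $x\in(\F_q^L)^K$, let $\bX^{T,x}$ be the dataset that equals $\bX$ on $T$ and equals $x$ elsewhere. Define
\[
h(T,x):=\sum_{n=1}^N\sum_{Q\in\mathcal Q_n}\Pb(\bQ_n=Q)\,H\bigl(f_{n,Q}(\bX^{T,x})\bigr).
\]
Let $\ell_0=0$ and $\ell_{t+1}=L+\ell_t/N$, so that $\ell_D=L/R$.

\emph{Step 1: Equality conditions.}
Let $T$, $\{W\}$, and $S$ be disjoint, with $|S|=M$, and fix $x$. Call a tuple $(Q_1,\dots,Q_N)$ \emph{admissible} if it has positive probability given $(W,S)$ and $\bX_S=x_S$. For such a tuple, put $\bB_n=f_{n,Q_n}(\bX^{T\cup\{W\},x})$. Under this conditioning the queries are independent of the messages outside $S$. Hence~\eqref{eq:RC} shows that $\bB_{[N]}$ determines $\bX_W$, and
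\begin{equation}\label{eq:chain}
\sum_nH(\bB_n)\ \ge\ H(\bB_{[N]})\ =\ L+H(\bB_{[N]}\mid\bX_W)\ \ge\ L+\frac1N\sum_nH(\bB_n\mid\bX_W).
\end{equation}
Average~\eqref{eq:chain} over the tuples. Since each server's query distribution is fixed, we obtain
\begin{equation}\label{eq:rec}
h(T\cup\{W\},x)\ \ge\ L+\frac1N\,q^{-L}\sum_{x'}h(T,x'),
\end{equation}
where $x'$ ranges over the $q^L$ datasets that agree with $x$ outside $W$. A suitable $S$ exists whenever $|T|\le D-1$. By induction, $h(T,x)\ge\ell_{|T|}$ for all $x$ and all $|T|\le D$.

If $|T|=D$, the average of $h(T,x)$ over $x$ is
\[
\sum_nH(\bA_n\mid\bQ_n,\bX_{[K]\setminus T})\le\sum_nH(\bA_n\mid\bQ_n)=\ell_D .
\]
So $h(T,x)=\ell_D$ for every $x$. Downward induction using~\eqref{eq:rec} gives $h(T,x)=\ell_{|T|}$ for all $x$ and all $|T|\le D$. Therefore~\eqref{eq:chain} holds with equality for every admissible tuple. This means that:
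\begin{itemize}
\item[(E1)] $\bB_1,\dots,\bB_N$ are independent;
\item[(E2)] given any value of $\bX_W$, each $\bB_n$ determines all the others.
\end{itemize}

\emph{Step 2: The maps $\lambda_n$, and (D1).}
Let $\Sigma$ be the set of partitions of $\F_q^L$. Let the $i$th component of $\lambda_n(Q)$, written $\lambda_{n,i}(Q)$, be the partition into level sets of the map
\[
x_i\mapsto f_{n,Q}(0,\dots,0,x_i,0,\dots,0).
\]
For each $(W,S)$, we use the joint distribution of the queries given $(W,S)$ and $\bX_S=0$, which has the correct marginals. Fix an admissible tuple for $x=0$ and an interference index $i$. Apply (E2) with $T=\{i\}$ and the value $\bX_W=0$. It says that the partitions $\lambda_{n,i}(Q_n)$, $n\in[N]$, all equal one partition $\sigma$. This is (D1).

\emph{Step 3: An entropy bound.}
Keep $T=\{i\}$ and $x=0$. For a cell $C$ of $\sigma$, let $p(C)=|C|q^{-L}$, and write $H(\sigma)$ for the entropy of $p$. Let $b_n(C)$ be the value of $\bB_n$ when $\bX_W=0$ and $\bX_i\in C$. Each map $C\mapsto b_n(C)$ is injective. Because the answers determine $\bX_W$, the event $\{\bB_n=b_n(C)\text{ for all }n\}$ is exactly $\{\bX_W=0,\ \bX_i\in C\}$. By (E1),
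\[
q^{-L}p(C)=\prod_n\Pb\bigl(\bB_n=b_n(C)\bigr).
\]
Take logarithms and average with weights $p(C)$. Since $\sum_C\Pb(\bB_n=b_n(C))\le1$, Gibbs' inequality gives
\[
L+H(\sigma)=\sum_n\sum_Cp(C)\log_q\frac1{\Pb(\bB_n=b_n(C))}\ \ge\ N H(\sigma).
\]
As $D\ge2$, every $i$ is an interference index for some $(W,S)$. For that pair, every $Q\in\mathcal Q_n$ occurs in an admissible tuple. Hence
\begin{equation}\label{eq:label}
H\bigl(\lambda_{n,i}(Q)\bigr)\le\frac L{N-1}\qquad\text{for all }n,\ i,\text{ and }Q\in\mathcal Q_n .
\end{equation}

\emph{Step 4: (D2).}
Take $T=\emptyset$ and $x=0$. Equality in~\eqref{eq:chain} gives $\sum_nH(\lambda_{n,W}(Q_n))=L$. Suppose that two of these partitions coincide. The two corresponding variables $\bB_n$ are then functions of each other, and they are independent by (E1), so both are constant. By~\eqref{eq:label}, the sum is at most $(N-2)L/(N-1)<L$, a contradiction.
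\end{proof}

Lemmas~\ref{lem:scheme} and~\ref{lem:extract} give the exact reduction
\begin{equation}\label{eq:reduction}
\Phi=\min_{\text{query designs}}\ \max_{n\in[N]}|\mathrm{supp}(\mu_n)| .
\end{equation}

\subsection{The Size of a Query Design}

\begin{lemma}\label{lem:unp}
In a query design, $\bar\mu:=\frac1N\sum_n\mu_n$ is $D$-unpredictable, and each $\mu_n$ is $(D-1)$-unpredictable.
\end{lemma}

\begin{proof}
Given a $(D-1)$-subset $T$ and $W\notin T$, let $S$ consist of the remaining indices. By (D1) and (D2),
\[
\sum_n\mathbf 1\{\bv_n(T)=b,\ \bv_n(W)=a\}\le\mathbf 1\{\bv_1(T)=b\}.
\]
By (D1), all the $\mu_n$, and hence $\bar\mu$, have the same marginal on $T$. Taking expectations gives the first claim. The second follows because $\mu_n$ and $\bar\mu$ agree on every $D-1$ coordinates.
\end{proof}

For $t\ge0$ and $d\ge1$, let $\beta(t,d)$ be the smallest support size of a $t$-unpredictable vector of length $t+d$ over any alphabet. Let $\omega(t,d)$ be the smallest support size of a $t$-wise uniform distribution on $[N]^{t+d}$. Both equal $1$ for $t=0$. By~\eqref{eq:reduction} and Lemma~\ref{lem:unp},
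\begin{equation}\label{eq:phibeta}
N\Phi\ge\beta(D,M)\qquad\text{and}\qquad\Phi\ge\beta(D-1,M+1).
\end{equation}
The next lemma is the dichotomy behind Theorem~\ref{thm:main}. Its conditioning step parallels the standard argument for $k$-independent families~\cite{KS}.

\begin{lemma}\label{lem:dich}
For $t,d\ge1$, we have $\beta(t,d)\ge\min\{\omega(t,d),\ (N+1)\beta(t-1,d)\}$. Moreover, $\beta(2,d)\ge\log(d+2)$.
\end{lemma}

\begin{proof}
Let $\bv$ be $t$-unpredictable of length $t+d$. Suppose that some coordinate takes at least $N+1$ values. Given any one of them, the other coordinates form a $(t-1)$-unpredictable vector, so the support has size at least $(N+1)\beta(t-1,d)$. Otherwise, we may rename the symbols in each coordinate so that $\bv\in[N]^{t+d}$. Then~\eqref{eq:minent} forces $\bv$ to be $t$-wise uniform.

For $t=2$, fix a vector $u$ in the support, and let $C_i$ be the set of support vectors that agree with $u$ at coordinate $i$. If $C_i=C_j$ with $i\ne j$, then $\bv(i)=u(i)$ implies $\bv(j)=u(j)$, contrary to~\eqref{eq:unp}. So the support has at least $d+2$ distinct subsets.
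\end{proof}

For orthogonal arrays, part (a) of the next lemma is the Bierbrauer--Friedman bound~\cite{Fr,Bi}, and part (b) is a weak form of Rao's bound (see~\cite{HSS}). Part (c) is Khalyavin's extension~\cite{Kh} of a bound of Fon-Der-Flaass~\cite{FDF}. We need these bounds for arbitrary probability weights, so we prove them in Appendix~\ref{app:proofs}, together with their consequence (d).

\begin{lemma}\label{lem:oa}
Let $t\ge0$, $d\ge1$, and $j\in[0:d-1]$.
\begin{itemize}
\item[(a)] $\omega(t,d)\ge N^{t+j}\bigl(1-\frac{(N-1)j}{t+1}\bigr)$.
\item[(b)] If $t\ge2$, then $\omega(t,d)\ge(d+2)N^{t-2}$.
\item[(c)] If $N=2$ and $2j\le t$, then $\omega(t,d)\ge2^{t+j}$.
\item[(d)] If $t\ge2$ and $\frac{(N-1)(d-1)}{t+1}>\frac34$, then $\omega(t,d)\ge(d+2)^{1/5}(N+1)^{t-2}$.
\end{itemize}
\end{lemma}

We will also use the inequality
\begin{equation}\label{eq:num}
(1+1/N)^{N-1}\le N^{3/5}\qquad(N\ge2).
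\end{equation}
For $N\ge6$, it holds because $6^{3/5}>e$. For $N=2,3,4,5$, the left side is at most $1.5$, $1.78$, $1.96$, $2.08$, and the right side is at least $1.51$, $1.93$, $2.29$, $2.62$, respectively.

\section{Proofs of Theorems~\ref{thm:main}--\ref{thm:ent}}

\subsection{Proof of Theorem~\ref{thm:main}}
Apply Lemma~\ref{lem:designs}(b) to the uniform distribution on the vectors of $[N]^{K+1}$ whose sum is $0$ modulo $N$. This gives $\Phi\le N^{K-1}$. The other upper bound follows from Lemmas~\ref{lem:designs}(a) and~\ref{lem:sample}(a).

For the lower bound, define for $t\ge2$
\[
B(t):=\tfrac14\min\{N^{t+M-1},\ (N+1)^{t-2}\log(M+2)\}.
\]
We claim that $\omega(t,M)\ge B(t)$. If $(N-1)(M-1)/(t+1)\le3/4$, this follows from Lemma~\ref{lem:oa}(a) with $j=M-1$. Otherwise it follows from Lemma~\ref{lem:oa}(d), since $\log y\le3y^{1/5}$ for $y\ge1$. We also have $B(2)\le\log(M+2)$ and $B(t)\le(N+1)B(t-1)$. By Lemma~\ref{lem:dich} and induction, $\beta(t,M)\ge B(t)$ for all $t\ge2$. Now~\eqref{eq:phibeta} gives $\Phi\ge B(D)/N$, which proves~\eqref{eq:main}.

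For the last assertion, take logarithms in~\eqref{eq:main}. On the lower side, use $\log(M+2)\ge(\log K)/D$, which holds because $(M+2)^D\ge M+D$. On the upper side, use $\ln(K(N+1))\le(1+\ln(N+1))\log K$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:small}}
The bound $\Phi\le N^{K-1}$ is part of Theorem~\ref{thm:main}. Put $t=D-1$, so that $t+M=K-1$. By~\eqref{eq:phibeta} and repeated use of Lemma~\ref{lem:dich},
\begin{equation}\label{eq:terms}
\Phi\ge\min_{0\le s\le t}\tau_s,\qquad\text{where }\tau_s:=(N+1)^{t-s}\,\omega(s,M+1).
\end{equation}

(i) Let $\varphi(s)=1-(N-1)M/(s+1)$. We show that $\tau_s\ge\varphi(t)N^{K-1}$ in each of three cases.

\emph{Case $s+2<3N$.} Here $\omega(s,M+1)\ge N^s\ge e^{-3}(N+1)^s\ge\frac14(N+1)^{s-2}$, because $(N+1)^2\ge9>e^3/4$. Thus $\tau_s\ge\frac14(N+1)^{D-3}\ge N^{K-1}$.

\emph{Case $s+2\ge3N$ and $\varphi(s)<1/4$.} Lemma~\ref{lem:oa}(d) gives $\omega(s,M+1)\ge(N+1)^{s-2}$, and again $\tau_s\ge N^{K-1}$.

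\emph{Case $s+2\ge3N$ and $\varphi(s)\ge1/4$.} For every $l\ge s$, we have $\varphi(l)\ge1/4$, and so
\[
\varphi(l+1)-\varphi(l)=\frac{1-\varphi(l)}{l+2}\le\frac{3\varphi(l)}{3N}.
\]
Hence $\varphi(t)\le(1+1/N)^{t-s}\varphi(s)$. Lemma~\ref{lem:oa}(a) with $j=M$ then gives $\tau_s\ge(N+1)^{t-s}N^{s+M}\varphi(s)\ge N^{t+M}\varphi(t)$.

Finally, the hypothesis implies $(N+1)^D>N^K$, that is, $(1+1/N)^D>N^M$. With~\eqref{eq:num}, this gives $(N-1)M/D<3/5$, so $\varphi(t)>2/5$.

(ii) Let $N=2$ and $K\ge3M+2$, so that $t\ge2M+1$. If $s\ge2M$, Lemma~\ref{lem:oa}(c) with $j=M$ gives $\tau_s\ge3^{t-s}2^{s+M}\ge2^{K-1}$. If $s<2M$, take $j=\lfloor s/2\rfloor$. Then $t-s\ge2(M-j)$, and
\[
\tau_s\ge(3/2)^{t-s}\,2^{t+j}\ge(9/4)^{M-j}\,2^{t+j}\ge2^{K-1}.
\]
Thus $\Phi=2^{K-1}$.

Now let $K\le3M-1$, so that $D+1\le\lfloor2(K+1)/3\rfloor$. Split $K+1$ coordinates into three blocks whose sizes differ by at most one. The indicator vectors of the unions of two blocks, together with $0$, form a binary linear code of dimension $2$ and minimum weight $\lfloor2(K+1)/3\rfloor>D$. The uniform distribution on the dual code is therefore $D$-wise uniform. The dual code has $2^{K-1}$ words, half of them with each value of the last coordinate. Lemma~\ref{lem:designs}(b) gives $\Phi\le2^{K-2}$.\hfill$\square$

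\subsection{Proof of Theorem~\ref{thm:mds}}
By Lemma~\ref{lem:unp} and~\eqref{eq:minent}, each $\mu_n$ in a query design gives every vector probability at most $N^{1-D}$. Hence $\Phi\ge N^{D-1}$.

Suppose that equality holds, and take an optimal design. Each $\mu_n$ is then uniform on exactly $N^{D-1}$ vectors, so $\mathcal C=\{(v,n):v\in\mathrm{supp}(\mu_n)\}$ has $N^D$ elements. Let $(\bv,\mathbf n)$ be uniform on $\mathcal C$. The vector $\bv$ has law $\bar\mu$ and is $D$-unpredictable. If one of its coordinates took $N+1$ values, then conditioning on that coordinate and using~\eqref{eq:minent} would give $|\mathcal C|\ge(N+1)N^{D-1}$, which is false. After renaming symbols, we may therefore assume that $\mathcal C\subseteq[N]^{K+1}$.

Every pattern on $D$ coordinates of $(\bv,\mathbf n)$ has probability at most $N^{-D}$. If the last coordinate is not among them, this is~\eqref{eq:minent} for $\bar\mu$. If it is, this follows from~\eqref{eq:minent} for $\mu_n$ and the uniformity of $\mathbf n$. So each of the $N^D$ patterns occurs exactly once, and $\mathcal C$ is an MDS code.

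Conversely, let $\mathcal C$ be such a code. Rename the symbols in the first $K$ coordinates as $[0:N-1]$, so that some codeword is zero on all of them. Lemma~\ref{lem:designs}(b) gives a design in which each $\mu_n$ is uniform on $N^{D-1}$ vectors. Use it with the answers of~\cite{TSC,EH}: write $X_i=(X_{i,1},\dots,X_{i,N-1})\in\F_q^{N-1}$, set $X_{i,0}=0$, and answer the query $v$ with $\sum_iX_{i,v(i)}$.

After the side information is subtracted, the $N$ answers contain the same interference by (D1). By (D2), they contain $X_{W,0},\dots,X_{W,N-1}$ in some order, so their differences give $X_W$. One server receives the zero query with probability $N^{1-D}$, and then it sends nothing. The rate is $(N-1)/(N-N^{1-D})=R$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:ent}}
By Lemmas~\ref{lem:extract} and~\ref{lem:unp} and by~\eqref{eq:minent}, $H(\bQ_n)\ge H(\lambda_n(\bQ_n))\ge(D-1)\log N$. For the upper bound, run the scheme of Section~\ref{sec:scheme} with the design given by Lemmas~\ref{lem:designs}(a) and~\ref{lem:sample}(b).\hfill$\square$

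\begin{thebibliography}{99}
\bibitem{CGKS} B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan, ``Private information retrieval,'' in \emph{Proc. IEEE FOCS}, 1995.
\bibitem{SJ17} H.~Sun and S.~A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.
\bibitem{TSC} C.~Tian, H.~Sun, and J.~Chen, ``Capacity-achieving private information retrieval codes with optimal message size and upload cost,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, 2019.
\bibitem{SJ20} H.~Sun and S.~A. Jafar, ``On the capacity of locally decodable codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.
\bibitem{Kadhe} S.~Kadhe, B.~Garcia, A.~Heidarzadeh, S.~El~Rouayheb, and A.~Sprintson, ``Private information retrieval with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.
\bibitem{CWJ} Z.~Chen, Z.~Wang, and S.~A. Jafar, ``The capacity of $T$-private information retrieval with private side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.
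\bibitem{KH} M.~Krishnan K.~H. and J.~Harshan, ``On the existence of XOR-based codes for private information retrieval with private side information,'' \emph{Entropy}, vol.~23, 2021.
\bibitem{EH} L.~Erhili and A.~Heidarzadeh, ``Achieving capacity of PIR with private side information with low sub-packetization and without MDS codes,'' in \emph{Proc. IEEE ISIT}, 2024; arXiv:2401.16630.
\bibitem{HSS} A.~S. Hedayat, N.~J.~A. Sloane, and J.~Stufken, \emph{Orthogonal Arrays: Theory and Applications}. Springer, 1999.
\bibitem{KS} D.~J. Kleitman and J.~Spencer, ``Families of $k$-independent sets,'' \emph{Discrete Math.}, vol.~6, 1973.
\bibitem{Fr} J.~Friedman, ``On the bit extraction problem,'' in \emph{Proc. IEEE FOCS}, 1992.
\bibitem{Bi} J.~Bierbrauer, ``Bounds on orthogonal arrays and resilient functions,'' \emph{J. Combin. Des.}, vol.~3, 1995.
\bibitem{Kh} A.~V. Khalyavin, ``Estimates of the capacity of orthogonal arrays of large strength,'' \emph{Moscow Univ. Math. Bull.}, vol.~65, 2010.
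\bibitem{FDF} D.~G. Fon-Der-Flaass, ``A bound on correlation immunity,'' \emph{Siberian Electron. Math. Rep.}, vol.~4, 2007.
\bibitem{NN} J.~Naor and M.~Naor, ``Small-bias probability spaces: Efficient constructions and applications,'' \emph{SIAM J. Comput.}, vol.~22, 1993.
\end{thebibliography}

\appendices

\section{An Illustrative Example}\label{app:example}
Let $N=2$, $K=3$, and $M=1$, so that $R=2/3$. Take $\Sigma=\F=\F_3$. Let $\mu_1$ be uniform on $\{000,111,222\}$, and let $\mu_2$ be uniform on $\{012,120,201\}$. The user selects the row of the following table that matches the interference index, and picks one of its three query pairs uniformly at random.
\[
\begin{array}{|c|ccc|}
\hline
\text{Interference index}&\multicolumn{3}{c|}{\text{Query pairs }(v_1,v_2)}\\
\hline
1&(000,012)&(111,120)&(222,201)\\
2&(000,201)&(111,012)&(222,120)\\
3&(000,120)&(111,201)&(222,012)\\
\hline
\end{array}
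\]
Every query occurs once in each row. The two queries in a pair agree at the interference index and differ at the other two indices. So $(\mu_1,\mu_2)$ is a query design.

In the scheme of Section~\ref{sec:scheme}, each message has $8$ symbols, and $V$ is the space of multilinear polynomials in $z_1,z_2,z_3$. For every $v$, we may take $Z_v$ to be the span of $1$ and $z_1+z_2+z_3$, since no nonzero element of this span vanishes identically when two variables are fixed. A server thus returns six symbols: the four coefficients of $F_v$ of degree at least two, and the differences between the coefficient of $z_1$ and those of $z_2$ and $z_3$. The rate is $8/12=R$.

There is no binary MDS code of length $4$ and size $4$, so Theorem~\ref{thm:mds} gives $\Phi(2,3,1)=3$. Without side information, four queries per server would be needed.

\section{Proofs of Lemmas~\ref{lem:sample} and~\ref{lem:oa}}\label{app:proofs}
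We begin with a weighted form of the usual sampling argument for almost $k$-wise independent spaces (see~\cite{NN} for this notion).

\begin{lemma}\label{lem:weighted}
Let $\bv^1,\dots,\bv^s$ be independent random vectors in $[0:N]^K$, with positive weights $w_1,\dots,w_s$ that sum to $1$. Let $0<\delta\le1$ and $\Lambda:=4ND\delta^{-2}\ln(K(N+1))$. For a $(D-1)$-subset $T$, an index $i\notin T$, and values $b$ and $a$, put
\[
\eta=\sum_lw_l\,\Pb\bigl(\bv^l(T)=b\bigr),\qquad p=\sum_lw_l\,\Pb\bigl(\bv^l(T)=b,\ \bv^l(i)=a\bigr).
\]
Suppose that, for all such $(T,i,b,a)$:
\begin{itemize}
\item[(S1)] $Np\le(1-\delta)\eta$;
\item[(S2)] $w_l\le\eta/\Lambda$ for every $l$ with $\Pb(\bv^l(T)=b)>0$.
\end{itemize}
Then, for some realization $v^1,\dots,v^s$, the distribution that selects $v^l$ with probability $w_l$ is $D$-unpredictable.
\end{lemma}

\begin{proof}
Fix $(T,i,b,a)$, and let
\[
\bY_l=w_l\bigl(N\cdot\mathbf 1\{\bv^l(T)=b,\ \bv^l(i)=a\}-\mathbf 1\{\bv^l(T)=b\}\bigr).
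\]
Condition~\eqref{eq:unp} fails exactly when $\sum_l\bY_l>0$. This has probability zero if $\eta=0$, so assume that $\eta>0$. By (S1) and (S2),
\[
\sum_l\E\bY_l\le-\delta\eta,\qquad|\bY_l|\le\frac{N\eta}\Lambda,\qquad
\sum_l\E\bY_l^2\le\frac\eta\Lambda\bigl((N-1)^2p+\eta-p\bigr)\le\frac{N\eta^2}\Lambda .
\]
Let $\theta=\delta\Lambda/(2N\eta)$, so that $|\theta\bY_l|\le1/2$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get
\[
\Pb\Bigl(\sum_l\bY_l>0\Bigr)\le\prod_l\E e^{\theta\bY_l}\le\exp\Bigl(-\theta\delta\eta+\frac{\theta^2N\eta^2}\Lambda\Bigr)=\exp\Bigl(-\frac{\delta^2\Lambda}{4N}\Bigr)=\bigl(K(N+1)\bigr)^{-D}.
\]
There are $D\binom KD(N+1)^D<(K(N+1))^D$ choices of $(T,i,b,a)$, so the union bound completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sample}}
(a) Take equally weighted vectors that are uniform on $[0:N]^K$. Then $\eta=(N+1)^{1-D}$ and $p=\eta/(N+1)$, so (S1) holds with $\delta=1/(N+1)$. Condition (S2) holds with $s=\lceil\Lambda(N+1)^{D-1}\rceil$, which is the stated bound.

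(b) Let $\varepsilon=1/(DN)$ and $\delta=\varepsilon/(2D)$, so that $\Lambda=16N^3D^5\ln(K(N+1))$. Let $u$ be the uniform distribution on $[N]$. Define $\nu$ on $[0:N]$ by $\nu(0)=\varepsilon$ and $\nu(a)=(1-\varepsilon)/N$ for $a\in[N]$. Since $1/D\le1-\varepsilon$, we have $\varepsilon\le\nu(a)\le(1-\varepsilon)/N$ for every $a$. We use two groups of vectors, all with independent coordinates:
\begin{itemize}
\item $s_0=\lceil\Lambda N^{D-1}\rceil$ vectors with coordinates of law $u$, each of weight $(1-1/D)/s_0$;
\item $s_1=\lceil\Lambda(DN)^{D-1}\rceil$ vectors with coordinates of law $\nu$, each of weight $1/(Ds_1)$.
\end{itemize}
Write $u(b)$ and $\nu(b)$ for the product probabilities of a pattern $b$ on $T$, so that $\eta=(1-1/D)u(b)+\nu(b)/D$. We have $\nu(b)\ge(1-\varepsilon)^{D-1}u(b)\ge u(b)/2$, and hence $\eta\le2\nu(b)$. Since $Nu(a)\le1$ and $N\nu(a)\le1-\varepsilon$,
\[
\eta-Np\ge\varepsilon\,\nu(b)/D\ge\delta\eta,
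\]
which is (S1). A vector in the first group can match $b$ only if $b\in[N]^T$, and then $\eta\ge(1-1/D)N^{1-D}$. For the second group, we use $\eta\ge\varepsilon^{D-1}/D$, which holds for every $b$. These two bounds give (S2).

The entropy of the resulting distribution is at most that of the weights, which is at most
\[
1+\Bigl(1-\frac1D\Bigr)\log s_0+\frac1D\log s_1\ \le\ 2+\log\Lambda+(D-1)\log N+\log D .
\]
Substituting the value of $\Lambda$ gives the claim.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:oa}}
Take a $t$-wise uniform distribution on $[N]^{t+d}$. For (a) and (c), restrict it to $m=t+j+1$ coordinates, which does not increase the support size. Let $f\ge0$ be the density of the restriction with respect to the uniform measure on $\mathbb Z_N^m$, and let $\E$ denote the uniform average. Then $\E f=1$, and the Fourier coefficients of $f$ vanish at all characters of weights $1,\dots,t$. By the Cauchy--Schwarz inequality, the support has size at least $N^m/\E f^2$.

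(a) The adjacency operator $A$ of the Hamming graph on $\mathbb Z_N^m$ has eigenvalue $(N-1)m-Nw$ on characters of weight $w$. Since $f\ge0$,
\[
0\le\E[f\cdot Af]\le(N-1)m\,\E f^2-N(t+1)\bigl(\E f^2-1\bigr).
\]
This rearranges to $(t+1-(N-1)j)\,\E f^2\le N(t+1)$, which gives (a).

(b) Condition on any of the $N^{t-2}$ values of the first $t-2$ coordinates. The other $d+2$ coordinates are then uniform and pairwise independent. The functions $\mathbf 1\{v(i)=1\}-1/N$ of these coordinates are nonzero and mutually orthogonal under the conditional law. So each conditional support has at least $d+2$ points.

(c) Let $g=f-1$. If the product of three binary characters is trivial, then each coordinate occurs in none or two of them, and their total weight is at most $2m\le3t+2$. Every character occurring in $g$ has weight at least $t+1$, so $\E g^3=0$. Since $g\ge-1$ and $\E g=0$,
\[
0\le\E\bigl[(g+1)(g-1)^2\bigr]=1-\E g^2 .
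\]
Thus $\E f^2\le2$, and the support has size at least $2^{m-1}=2^{t+j}$.

(d) Let $\gamma=N^{3/(4(N-1))}$. By~\eqref{eq:num}, $\gamma\ge\gamma^{4/5}\ge1+1/N$, and so $N\gamma^3\ge N+3>4$. Apply (a) with $j=\lfloor3(t+1)/(4(N-1))\rfloor$, which is at most $d-1$ by hypothesis. Since $N^j\ge\gamma^{t+1}/N$,
\[
\omega(t,d)\ge\tfrac14N^{t-1}\gamma^{t+1}\ge(N\gamma)^{t-2}.
\]
The geometric mean of this bound and (b), with weights $4/5$ and $1/5$, gives
\[
\omega(t,d)\ge(d+2)^{1/5}\bigl(N\gamma^{4/5}\bigr)^{t-2}\ge(d+2)^{1/5}(N+1)^{t-2},
\]
as required.\hfill$\square$

\end{document}
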